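\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Vapnik--Chervonenkis' Theorem\\ with the Observed Number of Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vapnik--Chervonenkis' theorem controls the uniform deviation of empirical probabilities through the growth function, the largest number of traces that a family of events can leave on a sample. A recent refinement proposes to multiply the growth function by a normal tail plus a Berry--Esseen error.

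We prove that the growth function can be replaced by the number of traces on the sample actually observed. The normal tail keeps its optimal exponent, its factor $(\eps\sqrt n)^{-1}$ and its leading constant, and the Berry--Esseen error is replaced by $8e^{-n\eps/9}$. The family may have infinite VC dimension. We also prove that Talagrand's bound for VC classes remains true with the VC dimension of the observed traces in place of the VC dimension of the family.
\end{abstract}

\section{Introduction}

Much of statistical learning theory rests on the theorem of Vapnik and Chervonenkis \cite{VC}. The intuition behind it is that a sample sees only finitely many different members of a family of events, so a uniform deviation should be no more likely than this number times the probability of a single deviation.

This is not a proof, since the sample that selects the events is also the one that deviates. The classical argument avoids the difficulty with a second sample. It pays twice: the exponent gets worse, and the events are counted on points that were never observed. In this paper we show that, for moderate deviations, the intuitive bound is correct.

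Let $x_1,\dots,x_n$ be independent points with law $P$ on a measurable space $X$, and let $S$ be a nonempty family of measurable sets. We take $S$ countable; adding pointwise limits of its members changes none of the quantities below. Put
$$
d_n(A)=\frac1n\sum_{i=1}^n\one_A(x_i),\qquad D_n=\sup_{A\in S}|d_n(A)-P(A)|,
$$
and $B_n(S)=\PP(D_n>\eps)$. The \emph{observed number of traces} is
$$
\Delta_n=\#\bigl\{A\cap\{x_1,\dots,x_n\}:A\in S\bigr\}.
$$
Its largest possible value is the growth function $m_n(S)$.

Vapnik and Chervonenkis proved that $B_n(S)\le 4m_{2n}(S)e^{-n\eps^2/8}$. Devroye \cite{Devroye} reached the optimal exponent $2n\eps^2$ at the price of using $m_{n^2}(S)$, and the size of the second sample is optimized in \cite{LLM}. Iosevich, Vagharshakyan and Wyman \cite{IVW} state the refinement
\begin{equation}\label{eq:ivw}
B_n(S)\le m_n(S)\left(\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}+\frac{0.4748}{\sqrt n}\right),
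\end{equation}
which we discuss in Section \ref{sec:comparison}. For a given VC dimension, the benchmark is the following result of Talagrand \cite{Talagrand}, combined with Haussler's entropy bound \cite{Haussler}.

\begin{theorem}[Talagrand]\label{thm:talagrand}
There is an absolute constant $K$ such that, if $S$ has VC dimension at most $d$ and $1\le d\le n\eps^2$, then
$$
B_n(S)\le\left(\frac{Kn\eps^2}{d}\right)^d\frac{e^{-2n\eps^2}}{\eps\sqrt n}.
$$
\end{theorem}

All these bounds use the worst possible sample. Bounds that use only the observed sample were developed in \cite{SBWA,BLM,Koltchinskii,BBL,OGAR}, but they are much larger than $\Delta_n$ times the tail for a single set. Our main result removes this loss. Write
$$
b_n(\eps)=\sup_{0<p<1}\PP\bigl(\Bin(n,p)>n(p+\eps)\bigr)
$$
for the largest one-sided deviation probability of a single set.

\begin{theorem}\label{thm:main}
For every family $S$, every $P$, and all $n\ge1$, $\eps>0$, $m\ge1$,
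\begin{equation}\label{eq:main}
\PP\left(D_n>\eps+\frac1n,\ \Delta_n\le m\right)\le m\left(\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}+8e^{-n\eps/9}\right).
\end{equation}
More generally, the level may be chosen after $\Delta_n$ is seen: for every nondecreasing function $\eps:[1,\infty)\to(0,\infty]$,
\begin{equation}\label{eq:adaptive}
\PP\bigl(D_n>\eps(\Delta_n)\bigr)\le\sup_{t\ge1}\ t\left(2b_n(\eps(t))+8e^{-n\eps(t)/9}\right).
\end{equation}
\end{theorem}

The term $1/n$ in \eqref{eq:main} is a continuity correction for the binomial law. Both it and the last term can be absorbed into a relative error.

\begin{corollary}\label{cor:main}
{\rm (a)} There are absolute constants $c,C>0$ such that, if $m\ge1$ and either $\eps\le1/20$ or $m\le e^{cn}$, then
\begin{equation}\label{eq:relative}
\PP(D_n>\eps,\ \Delta_n\le m)\le(1+C\eps)\,m\,\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}.
\end{equation}
{\rm (b)} Let $0<\delta\le1/20$. With probability at least $1-\delta$, either
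\begin{equation}\label{eq:confidence}
D_n\le\sqrt{\frac{\log(\Delta_n/\delta)}{2n}},
\end{equation}
or the right-hand side exceeds $1/36$.
\end{corollary}

The same method strengthens Theorem \ref{thm:talagrand}. Let $v_n$ be the \emph{observed VC dimension}, the size of the largest subset of $\{x_1,\dots,x_n\}$ shattered by $S$.

\begin{theorem}\label{thm:dimension}
There is an absolute constant $K$ such that, for every family $S$, every $P$, and every integer $d$ with $1\le d\le n\eps^2$,
$$
\PP(D_n>\eps,\ v_n\le d)\le\left(\frac{Kn\eps^2}{d}\right)^d\frac{e^{-2n\eps^2}}{\eps\sqrt n}.
$$
\end{theorem}

\begin{remark}
With $m=m_n(S)$, the left-hand side of \eqref{eq:relative} is $B_n(S)$, so the additive error in \eqref{eq:ivw} becomes a relative error $O(\eps)$. With $d$ the VC dimension of $S$, Theorem \ref{thm:dimension} is Theorem \ref{thm:talagrand}. We show in Section \ref{sec:comparison} that \eqref{eq:relative} is asymptotically attained, and that it is false without a restriction on $\eps$ or $m$.
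\end{remark}

\section{Preliminaries}

Below, $c$ and $C$ denote positive absolute constants.

\subsection{Traces and VC dimension}

For a finite sequence $u=(u_i)_{i\in I}$ in $X$, we record the traces of $S$ as sign vectors:
$$
T(u)=\bigl\{(2\one_A(u_i)-1)_{i\in I}:A\in S\bigr\}.
$$
The VC dimension of a set of sign vectors is the largest number of coordinates on which all sign patterns occur. If it is at most $d$, then by the Sauer--Shelah lemma at most $(er/d)^d$ patterns occur on any $r\ge d$ coordinates. We also need the variance inequality of \cite{Haussler}, rescaled from $\{0,1\}$ to $\{-1,1\}$.

\begin{lemma}[Haussler]\label{lem:haussler}
If a random vector $W$ takes values in a subset of $\{-1,1\}^r$ of VC dimension at most $d$, then
$$
\sum_{i=1}^r\EE\operatorname{Var}(W_i\mid W_l,\ l\ne i)\le4d.
$$
\end{lemma}

To prove both theorems at once, we count traces through noise.

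\begin{definition}
For $0<\eta\le1$, let
$$
\Delta^\eta(u)=\sum_{\sigma\in\{-1,1\}^I}\ \max_{a\in T(u)}\ \prod_{i\in I}\frac{1+\eta\sigma_ia_i}{2}.
$$
\end{definition}

This is the Shtarkov sum \cite{Shtarkov} of the traces sent through a binary symmetric channel. Such sums are used in \cite{EGI} to bound probabilities of adaptively chosen events, and their Gaussian analogue is studied in \cite{Mourtada}.

Clearly $\Delta^1(u)=\#T(u)$. The function $\Delta^\eta$ does not depend on the order of the points, and equals $1$ on the empty sequence. If $u'$ is obtained by adding one point to $u$, then
\begin{equation}\label{eq:increment}
\Delta^\eta(u)\le\Delta^\eta(u')\le2\Delta^\eta(u).
\end{equation}
Indeed, the new factor is at most $1$, and for fixed $a$ its two values sum to $1$.

\subsection{Normal approximation tools}

Let $\Phi$ be the standard normal distribution function, and let
$$
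H(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$
In place of the Berry--Esseen theorem we use the following result from \cite{ZS}.

\begin{theorem}[Zubkov--Serov]\label{thm:zs}
If $Z\sim\Bin(n,p)$, $0<p<1$, and $k\in\{1,\dots,n-1\}$, then
$$
\PP(Z<k)\le\Phi\left(\operatorname{sgn}(k-np)\sqrt{2nH(k/n,p)}\right)\le\PP(Z\le k).
$$
\end{theorem}

We also use Chernoff's bound together with Kullback's refinement of Pinsker's inequality \cite{Kullback}: for $0\le u\le1-p$,
\begin{equation}\label{eq:chernoff}
\PP(Z\ge n(p+u))\le e^{-nH(p+u,p)},\qquad H(p+u,p)\ge2u^2+\tfrac49u^4.
\end{equation}
Bennett's estimate $\log\EE e^{s(Z-np)}\le np(1-p)(e^{|s|}-1-|s|)$ gives
\begin{equation}\label{eq:bennett}
\log\EE e^{s(Z-np)}\le0.55\,np(1-p)s^2\qquad(|s|\le2/9).
\end{equation}

\begin{lemma}\label{lem:tail}
For $\eps>0$,
$$
2b_n\left(\eps+\frac1n\right)\le\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}.
$$
Consequently, if $n\eps>1$, then
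\begin{equation}\label{eq:tail}
2b_n(\eps)\le\frac{e^{4\eps}}{1-1/(n\eps)}\cdot\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\lfloor n(p+\eps)\rfloor+1$. We must bound $\PP(Z>k)$, which vanishes if $k\ge n$. Otherwise $H(k/n,p)\ge2\eps^2$, so Theorem \ref{thm:zs} gives $\PP(Z>k)\le1-\Phi(2\eps\sqrt n)$. Now apply Mills' inequality $1-\Phi(t)\le e^{-t^2/2}/(t\sqrt{2\pi})$. For \eqref{eq:tail}, replace $\eps$ by $\eps-1/n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Write $x=(x_1,\dots,x_n)$ and $D_n^+=\sup_{A\in S}(d_n(A)-P(A))$. We prove the following stronger statement.

\begin{theorem}\label{thm:noisy}
For $0<\eta\le1$ and nondecreasing $\eps:[1,\infty)\to(0,\infty]$,
\begin{equation}\label{eq:noisy}
\PP\bigl(D_n^+>\eps(\Delta^\eta(x))\bigr)\le\sup_{t\ge1}\ t\left(b_n(\eps(t))+4e^{-n\eta\eps(t)/9}\right).
\end{equation}
The same holds for $D_n$ with the right-hand side doubled.
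\end{theorem}

The case $\eta=1$ is \eqref{eq:adaptive}. To get \eqref{eq:main}, take the function equal to $\eps+1/n$ on $[1,m]$ and to $\infty$ elsewhere, and use Lemma \ref{lem:tail}.

The idea is to push a random third of the sample towards a given set $A$, using only noisy information about which of those points lie in $A$. If $A$ had the largest deviation before the push, it still has afterwards. The number of sets that can win in this way is limited by the traces on that third. The first lemma shows that the traces on the untouched two thirds pay for them. Its proof follows the familiar two-function induction for hypercontractivity; see \cite{ODonnell}.

\begin{lemma}\label{lem:split}
Let $F$ be a positive function on the subsets of $\{1,\dots,n\}$ such that adding an element multiplies $F$ by a factor in $[1,2]$. Let $I$ contain each element independently with probability $1/3$. Then
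$$
\EE\,\frac{F(I)}{F(I^c)}\le1.
$$
\end{lemma}

\begin{proof}
Let $\overline F$ be the average of $F$ over all subsets. We show by induction on $n$ that
$$
\EE\,\frac{F(I)}{G(I^c)}\le\frac{\overline F}{\overline G}
$$
for any two such functions $F,G$. This is trivial for $n=0$. On subsets of $\{1,\dots,n-1\}$, put $F_0=F$ and $F_1=F(\,\cdot\,\cup\{n\})$, and define $G_0,G_1$ likewise. The ratios $r=\overline{F_1}/\overline{F_0}$ and $s=\overline{G_1}/\overline{G_0}$ lie in $[1,2]$. Conditioning on whether $n\in I$ and using the induction hypothesis, we get
$$
\EE\,\frac{F(I)}{G(I^c)}\le\frac{\overline{F_0}}{\overline{G_0}}\left(\frac r3+\frac2{3s}\right),
\qquad\text{while}\qquad
\frac{\overline F}{\overline G}=\frac{\overline{F_0}}{\overline{G_0}}\cdot\frac{1+r}{1+s}.
$$
It remains to observe that
\[
\frac{1+r}{1+s}-\frac r3-\frac2{3s}=\frac{(2-s)(rs-1)}{3s(1+s)}\ge0.\qedhere
\]
\end{proof}

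The second lemma is what preserves the exact binomial tail.

\begin{lemma}\label{lem:weights}
Let $0<p<1$, $0<\kappa\le1/3$ and $p'=p+\kappa p(1-p)$. Let $J\le N$ be random variables with $J\sim\Bin(n,2p/3)$ and $N\sim\Bin(n,p')$. There are nonnegative functions $\omega_0,\dots,\omega_n$ of $(J,N)$ such that
\begin{itemize}
\item[\rm(i)] $\EE\omega_k=\pi_k:=\binom nkp^k(1-p)^{n-k}$;
\item[\rm(ii)] $\omega_k=0$ unless $J\le k\le N$;
\item[\rm(iii)] for every $\eps>0$ with $\rho:=e^{-n\kappa\eps/3}\le1/4$, we have pointwise
$$
\sum_{k>n(p+\eps)}\omega_k\le b_n(\eps)+4\rho.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $h_k=\PP(J\le k\le N)$, so that $h_k\ge\PP(N=k)>0$. Define
$$
\omega_k=
\begin{cases}
\pi_k\one_{\{J\le k\le N\}}/h_k,&k\le np',\\[2pt]
\pi_k\one_{\{N=k\}}/\PP(N=k),&k>np'.
\end{cases}
$$
Then (i) and (ii) hold. For (iii), put $w=p'-p=\kappa p(1-p)$ and note that
\begin{equation}\label{eq:variance}
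q(1-q)\le p(1-p)+w\le\tfrac43\,p(1-p)\qquad(p\le q\le p').
\end{equation}

At most one term with $k>np'$ is nonzero. For such a term, write $k=n(p+u)$ with $u>\max(\eps,w)$. Then
\begin{align*}
\frac1n\log\frac{\PP(N=k)}{\pi_k}
&=\int_0^w\frac{u-s}{(p+s)(1-p-s)}\,ds\\
&\ge\frac{3w(u-w/2)}{4p(1-p)}\ge\frac{3\kappa u}8\ge\frac{\kappa\eps}3.
\end{align*}
So the terms with $k>np'$ contribute at most $\rho$.

Now let $n(p+\eps)<k\le np'$. Theorem \ref{thm:zs} gives $\PP(N<k)\le1/2$. Since $\EE(3/2)^J\le e^{np/3}$ and $\log(3/2)>1/3$, we also have $\PP(J>k)\le e^{-n\eps/3}\le\rho^3$. Hence $h_k\ge1/2-1/64>2/5$, and
$$
\frac1{h_k}=1+\frac{1-h_k}{h_k}\le1+\frac52\left(\PP(N<k)+\rho^3\right).
$$
Let $Z\sim\Bin(n,p)$ be independent of $N$, and put $s=\kappa/3\le1/9$. By \eqref{eq:bennett} and \eqref{eq:variance},
\begin{align*}
\sum_{k>n(p+\eps)}\pi_k\PP(N<k)
&\le\EE\,e^{s(Z-np-n\eps)+s(Z-N)}\\
&=\rho\,e^{-snw}\,\EE e^{2s(Z-np)}\,\EE e^{-s(N-np')}\\
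&\le\rho\exp\left(np(1-p)s^2\left(-3+0.55\cdot\tfrac{16}3\right)\right)\le\rho.
\end{align*}
So the terms with $k\le np'$ contribute at most $b_n(\eps)+\frac52(\rho+\rho^3)$, which is at most $b_n(\eps)+3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
The family of complements has the same function $\Delta^\eta$, so it suffices to prove \eqref{eq:noisy}. Let $\delta$ be its right-hand side; we may assume $\delta<1$.

We may also assume that $S$ is finite. Indeed, along finite subfamilies increasing to $S$, the deviation increases to $D_n^+$, and the set $T(x)$ eventually stabilizes for each sample, so Fatou's lemma applies. Order $S$. For $u\in X^n$, let $\hat A(u)$ be the first set in $S$ that maximizes $\sum_i(\one_A(u_i)-P(A))$. It does not depend on the order of the points.

\medskip
\noindent\emph{Step 1: pushing the sample towards a set.}
Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be independent with law $P$, and let $I$ be an independent random set as in Lemma \ref{lem:split}. For $\sigma\in\{-1,1\}^I$ define $y=y(\sigma)$ by
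$$
y_i=
\begin{cases}
z_i',&\text{if }i\in I\text{ and }\sigma_i=-1,\\
z_i,&\text{otherwise}.
\end{cases}
$$
For $A\in S$, let $\PP_A$ be the law under which, given $(z,z',I)$, the signs $\sigma_i$ are independent with means $\eta(2\one_A(z_i)-1)$. Given $(z,z',I)$, each $\sigma$ determines a single set $\hat A(y(\sigma))$. Therefore
$$
\sum_{A\in S}\PP_A\bigl(\hat A(y)=A\mid z,z',I\bigr)
\le\sum_\sigma\max_{A\in S}\PP_A(\sigma\mid z,z',I)=\Delta^\eta(z_I),
$$
where $z_I=(z_i)_{i\in I}$. Put $\tau=\Delta^\eta(y_{I^c})=\Delta^\eta(z_{I^c})$. By \eqref{eq:increment}, Lemma \ref{lem:split} applies for each fixed $z$, and so
\begin{equation}\label{eq:count}
\sum_{A\in S}\EE_A\,\frac{\one_{\{\hat A(y)=A\}}}{\tau}\le\EE\,\frac{\Delta^\eta(z_I)}{\Delta^\eta(z_{I^c})}\le1.
\end{equation}

\medskip
\noindent\emph{Step 2: comparison with the original sample.}
Fix $A\in S$ with $p=P(A)\in(0,1)$. Under $\PP_A$ and given $I$, the points $y_i$ are independent. For $i\notin I$ their law is $P$. For $i\in I$ their density with respect to $P$ is
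$$
\frac{1+\eta(2\one_A-1)}2+\frac{1-\eta(2p-1)}2=1+\eta(\one_A-p).
$$
It follows that
$$
J=\#\{i\notin I:y_i\in A\},\qquad N=\#\{i:y_i\in A\}
$$
satisfy the hypotheses of Lemma \ref{lem:weights} with $\kappa=\eta/3$. Let $\mathcal L$ be the $\sigma$-field generated by $I$ and the indicators $\one_A(y_i)$. The densities are constant on $A$ and on $A^c$. Hence, given $\mathcal L$, the $y_i$ are independent, each with law $P(\,\cdot\mid A)$ or $P(\,\cdot\mid A^c)$.

For $0\le k\le n$, let
$$
q_k=\PP\left(\hat A(x)=A,\ \tfrac kn-p>\eps(\Delta^\eta(x))\ \Big|\ d_n(A)=\tfrac kn\right).
$$
We claim that, on the event $\{J\le k\le N\}$,
\begin{equation}\label{eq:coupling}
q_k\le\PP_A\left(\hat A(y)=A,\ \tfrac kn-p>\eps(\tau)\ \Big|\ \mathcal L\right).
\end{equation}
On this event there are $N-J\ge N-k$ indices $i\in I$ with $y_i\in A$. Replace the first $N-k$ of these points by new independent points with law $P(\,\cdot\mid A^c)$, and call the result $\tilde x$. Given $\mathcal L$, and up to the order of its points, $\tilde x$ has the law of $x$ conditioned on $d_n(A)=k/n$.

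Since $\tilde x$ contains $y_{I^c}$, we have $\eps(\Delta^\eta(\tilde x))\ge\eps(\tau)$. Passing from $\tilde x$ back to $y$ raises the number of points in $A$ by $N-k$, and the number in any other set by at most $N-k$. Thus $\hat A(\tilde x)=A$ implies $\hat A(y)=A$. This proves \eqref{eq:coupling}.

\medskip
\noindent\emph{Step 3: summation.}
Since $\delta<1$, we have $e^{-n\eta\eps(t)/9}<1/4$ for all $t\ge1$, so part (iii) of Lemma \ref{lem:weights} applies at the level $\eps(\tau)$. The weights $\omega_k$ are $\mathcal L$-measurable. Using that lemma and \eqref{eq:coupling}, we obtain
\begin{align*}
\PP\bigl(\hat A(x)=A,\ D_n^+>\eps(\Delta^\eta(x))\bigr)
&=\sum_k\pi_kq_k=\sum_k\EE_A[\omega_kq_k]\\
&\le\EE_A\Bigl[\one_{\{\hat A(y)=A\}}\sum_{k>n(p+\eps(\tau))}\omega_k\Bigr]\\
&\le\delta\,\EE_A\,\frac{\one_{\{\hat A(y)=A\}}}{\tau}.
\end{align*}
If $P(A)\in\{0,1\}$, the left-hand side is zero. Summing over $A$ and applying \eqref{eq:count} gives \eqref{eq:noisy}.
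\end{proof}

\section{Proofs of Theorem \ref{thm:dimension} and Corollary \ref{cor:main}}

We will apply Theorem \ref{thm:noisy} with $\eta$ proportional to $\eps$. The next lemma says that $n$ noisy points then cost about as much as $n\eta^2$ noiseless ones. Its proof chains entropies, in the spirit of \cite{AAV}.

\begin{lemma}\label{lem:dimension}
Let $u\in X^n$, and suppose that $T(u)$ has VC dimension at most $d$, where $d\ge1$. If $\eta\le1/2$ and $r\ge\max(d,n\eta^2)$ is an integer, then
$$
\Delta^\eta(u)\le(4e^{11}r/d)^d.
$$
\end{lemma}

\begin{proof}
Write $\eta=\tanh\lambda$, so that $\lambda\le1.1\eta$ and $1\pm\eta=e^{\pm\lambda}/\cosh\lambda$. Choose $\sigma\in\{-1,1\}^n$ with probability proportional to its term in $\Delta^\eta(u)$, and let $a=a(\sigma)\in T(u)$ attain the maximum in that term. The relative entropy of the law of $\sigma$ with respect to the uniform law is
\begin{equation}\label{eq:entropy}
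R=\lambda\,\EE\langle\sigma,a\rangle-n\log\cosh\lambda-\log\Delta^\eta(u).
\end{equation}

Let $i_1,i_2,\dots$ be independent uniform indices in $\{1,\dots,n\}$, independent of $\sigma$. For $j\ge0$ put $r_j=4^jr$, and let $\mathcal G_j$ be generated by all the indices and by the signs $a_{i_l}$ with $l\le r_j$. Let $\sigma^j$ and $a^j$ be the conditional expectations of $\sigma$ and $a$ given $\mathcal G_j$.

Apply Lemma \ref{lem:haussler} to $(a_{i_l})_{l\le r_j+1}$ for fixed indices, and then average over the indices. By symmetry the $r_j+1$ terms become equal, and the last one is $\EE|a-a^j|^2/n$. Hence
\begin{equation}\label{eq:mmse}
\EE|a-a^j|^2\le4nd/r_j.
\end{equation}

Let $\varphi(s)=H(\frac{1+s}2,\frac12)$. For fixed indices, the revealed signs take at most $(er_j/d)^d$ values. So conditioning on $\mathcal G_j$ lowers the entropy of $\sigma$ by at most $d\log(er_j/d)$, and subadditivity of entropy gives
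$$
R+d\log\frac{er_j}d\ge\EE\sum_i\varphi(\sigma_i^j)\ge\EE\sum_i\varphi(\sigma_i^0)+\frac12\,\EE|\sigma^j-\sigma^0|^2.
$$
The second inequality holds because $\varphi(s)-s^2/2$ is convex. Average over $j\ge0$ with weights $2^{-j-1}$. Since martingale increments are orthogonal,
\begin{equation}\label{eq:budget}
\EE\sum_i\varphi(\sigma_i^0)+\frac12\sum_{j\ge1}2^{-j}\,\EE|\sigma^j-\sigma^{j-1}|^2\le R+d\log\frac{4er}d.
\end{equation}

By \eqref{eq:mmse}, $a^j\to a$ in $L^2$, so
$$
\EE\langle\sigma,a\rangle=\EE\langle\sigma^0,a^0\rangle+\sum_{j\ge1}\EE\langle\sigma^j-\sigma^{j-1},a^j-a^{j-1}\rangle.
$$
As $\varphi$ is the Legendre transform of $\log\cosh$, we have $\lambda\sigma_i^0a_i^0\le\lambda|\sigma_i^0|\le\log\cosh\lambda+\varphi(\sigma_i^0)$. For $j\ge1$, \eqref{eq:mmse} gives
$$
\lambda\,\EE\langle\sigma^j-\sigma^{j-1},a^j-a^{j-1}\rangle
\le\frac{2^{-j}}2\,\EE|\sigma^j-\sigma^{j-1}|^2+\frac{2^j\lambda^2}2\cdot\frac{4nd}{r_{j-1}}.
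$$
Adding these bounds and using \eqref{eq:entropy} and \eqref{eq:budget}, we conclude that
\[
\log\Delta^\eta(u)\le d\log\frac{4er}d+\frac{8n\lambda^2d}r\le d\log\frac{4er}d+10d.\qedhere
\]
\end{proof}

For $\eps$ bounded away from zero, the quartic term in \eqref{eq:chernoff} leaves room for a cruder method. We combine the permutation argument of \cite{VC} with sample compression \cite{LW}.

\begin{lemma}\label{lem:large}
There are $c,C>0$ such that, for all $\eps\ge1/54$,
$$
\PP(D_n>\eps,\ \Delta_n\le e^{cn})\le Ce^{-2n\eps^2-cn}.
$$
\end{lemma}

\begin{proof}
As before, it suffices to treat $D_n^+$ and finite $S$. Put $\gamma=54^{-4}/100$ and $c=\gamma^2$. We may assume $\eps<1$ and, by enlarging $C$, that $n\ge1/c$. Let $r=\lceil\gamma n\rceil\le2\gamma n$.

Call the sample good if every $B\in S$ that agrees with $\hat A(x)$ at $x_1,\dots,x_r$ disagrees with it at no more than $2\gamma n$ sample points. The event $E=\{D_n^+>\eps,\ \Delta_n\le e^{cn}\}$ is invariant under permutations. A random permutation of a sample in $E$ fails to be good with probability at most $e^{cn}(1-2\gamma)^r\le e^{-cn}<1/2$. Therefore $\PP(E)\le2\PP(E\cap\{x\text{ is good}\})$.

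For each of the at most $2^r$ traces on $x_1,\dots,x_r$, select the first set of least probability in $S$ with that trace. For a good sample in $E$, the set $B$ selected for the trace of $\hat A(x)$ satisfies
$$
\sum_{i>r}\bigl(\one_B(x_i)-P(B)\bigr)>n\eps-2\gamma n-r\ge n(\eps-4\gamma).
$$
The selected sets depend only on $x_1,\dots,x_r$. Let $\psi(u)=2u^2+\frac49u^4$. Since $\psi(u)/u$ is increasing, a conditional union bound and \eqref{eq:chernoff} give $\PP(E)\le2^{r+1}e^{-n\psi(\eps-4\gamma)}$. Finally, $\psi'\le6$ on $[0,1]$ and $\frac49\eps^4\ge44\gamma$, so $\psi(\eps-4\gamma)\ge2\eps^2+20\gamma$. Thus $\PP(E)\le2e^{-2n\eps^2-\gamma n}$.
\end{proof}

In the next two proofs, $M=\eps\sqrt n$, and we may assume $\eps<1$.

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
Here $M^2\ge d\ge1$. First let $\eps\le1/54$, and put $\eta=27\eps$. By Lemma \ref{lem:dimension} with $r=\lceil n\eta^2\rceil$, the condition $v_n\le d$ implies $\Delta^\eta(x)\le m:=(CM^2/d)^d$. Apply Theorem \ref{thm:noisy} to the function equal to $\eps$ on $[1,m]$ and to $\infty$ elsewhere. Since $n\eps\ge54$, \eqref{eq:tail} gives
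$$
\PP(D_n>\eps,\ v_n\le d)\le m\left(2b_n(\eps)+8e^{-3M^2}\right)\le Cm\,\frac{e^{-2M^2}}M.
$$

Now let $\eps>1/54$. With $c$ as in Lemma \ref{lem:large}, choose $c'>0$ such that $(en/d)^d\le e^{cn}$ whenever $d\le c'n$. For such $d$, the claim follows from the Sauer--Shelah lemma and Lemma \ref{lem:large}, because $e^{-cn}\le C/M$. If $d>c'n$ and $K\ge e^{3/c'}$, then $K^d\ge e^{3n}\ge Me^{2M^2}$, so the claimed bound is at least $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) We may assume $M\ge1/4$, since otherwise the bound exceeds $1$. Let $\eps\le1/20$. Then $1/(n\eps)=\eps/M^2\le16\eps\le4/5$, so the first factor on the right of \eqref{eq:tail} is at most $1+C\eps$. Also
$$
e^{-n\eps/9}\le e^{-2M^2}e^{-n\eps/90}\le\frac{90\eps}{M^2}\,e^{-2M^2}\le360\eps\,\frac{e^{-2M^2}}M.
$$
So \eqref{eq:relative} follows from \eqref{eq:adaptive}. If $\eps>1/20$ and $m\le e^{cn}$, it follows from Lemma \ref{lem:large}.

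(b) Let $\eps(t)=\sqrt{\log(t/\delta)/(2n)}$ if this is at most $1/36$, and $\eps(t)=\infty$ otherwise. At a finite value $\eps=\eps(t)$ we have $e^{-2M^2}=\delta/t\le1/20$. Hence $M>1.2$ and $n\eps\ge36M^2>50$. Then \eqref{eq:tail} gives $2b_n(\eps)\le\frac12e^{-2M^2}$, while $8e^{-n\eps/9}\le8e^{-4M^2}\le\frac25e^{-2M^2}$. So the right-hand side of \eqref{eq:adaptive} is at most $\delta$.
\end{proof}

\section{Comparison with earlier bounds}\label{sec:comparison}

In \eqref{eq:ivw}, the Berry--Esseen term is multiplied by the growth function. Every infinite family has $m_n(S)\ge n+1$, so for such families the bound exceeds $1$ when $n\ge2$. Moreover, the argument in \cite{IVW} keeps one set for each observed trace and applies a union bound to these sets. This step needs justification, because the trace of $A$ does not determine $P(A)$ and the sets kept depend on the sample. Theorem \ref{thm:main} establishes a union bound of this kind, up to an exponentially small term, and it does so without passing from $\Delta_n$ to $m_n(S)$.

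The usual route to a bound in terms of $\Delta_n$ is symmetrization, followed by concentration of $D_n$ and of the observed complexity \cite{BLM,BBL,OGAR}. To leading order it gives
$$
D_n\le\sqrt{\frac{2\log(2\Delta_n)}n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
$$
In \eqref{eq:confidence} the coefficient of $\log\Delta_n$ is four times smaller, and the two logarithms are added under one square root. The same route combined with chaining gives a prefactor $\exp(C\eps\sqrt{nd})$ on the event $v_n\le d$. Theorem \ref{thm:dimension} reduces this to a polynomial in $\eps\sqrt n$.

The leading term of our bound cannot be improved. Let $S$ consist of $m$ independent events of probability $1/2$. Then $\Delta_n\le m$ and $B_n(S)=1-(1-\alpha)^m$, where $\alpha=\PP(|\Bin(n,1/2)-n/2|>n\eps)$. Suppose that $\eps\sqrt n\to\infty$ and $n\eps^4\to0$. Since $H(\frac12+u,\frac12)=2u^2+O(u^4)$, Theorem \ref{thm:zs} gives
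$$
\alpha\sim\frac{e^{-2n\eps^2}}{\eps\sqrt{2\pi n}}.
$$
So the two sides of \eqref{eq:relative} are asymptotically equal whenever $m\alpha\to0$.

Nor can the last term in \eqref{eq:main} be dropped. Let $\eps<q\le1$. Let $P$ put mass $1-q$ at $0$ and spread mass $q$ uniformly over $(0,1)$, and let $S$ consist of the finite unions of open subintervals of $(0,1)$ with rational endpoints. Some members of $S$ miss the sample and have probability arbitrarily close to $q$, so $D_n\ge q$. Also $\Delta_n\le2^Z$, where $Z\sim\Bin(n,q)$ counts the nonzero sample points.

Suppose that $\PP(D_n>\eps,\ \Delta_n\le m)\le m\beta$ for all $S$, $P$ and $m$. Then $\beta\ge2^{-k}\PP(Z=k)$ for every $k$. Summing over $k$ and letting $q\downarrow\eps$, we find
\begin{equation}\label{eq:lower}
\beta\ge\frac{(1-\eps/2)^n}{n+1}.
\end{equation}
At $\eps=0.3$ this is exponentially larger than $e^{-2n\eps^2}$. With $q=1$, the same example shows that the inequality $B_n(S)\le2m_n(S)e^{-2n\eps^2}$, quoted in \cite{IVW} as the classical one, fails for $0.6\le\eps<1$ and large $n$.

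\section{Examples}

\subsection{All subsets of $\mathbb N$}

Here $m_n(S)=2^n$ and the VC dimension is infinite, so neither \eqref{eq:ivw} nor Theorem \ref{thm:talagrand} is informative. The deviation $D_n$ is the total variation distance between $d_n$ and $P$. If the sample takes $k$ distinct values, then $\Delta_n=2^k$, and \eqref{eq:confidence} reads
$$
D_n\le\sqrt{\frac{k\log2+\log(1/\delta)}{2n}}.
$$
In the range of Corollary \ref{cor:main}(b), this is the Bretagnolle--Huber--Carol inequality (see \cite{VW}) with the size of the alphabet replaced by the number of symbols seen.

\subsection{Half-spaces in $\mathbb R^\ell$}

By Radon's theorem, $v_n$ is one more than the dimension of the affine hull of the sample. Let $k+1\le n\eps^2$. By Theorem \ref{thm:dimension}, the probability that $D_n>\eps$ while the sample lies in some $k$-dimensional affine subspace is at most
$$
\left(\frac{Kn\eps^2}{k+1}\right)^{k+1}\frac{e^{-2n\eps^2}}{\eps\sqrt n}.
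$$
This bound does not depend on $\ell$ and assumes nothing about the support of $P$.

\section{Discussion and open problems}

For moderate deviations, one may count the traces on the sample and then argue as if the family had been finite, of that size, from the start.

We have not found the largest $\eps$ for which this is true. Theorem \ref{thm:main} gives the exponent $2n\eps^2$ for $\eps\le1/18$, and \eqref{eq:lower} rules it out at $\eps=0.3$. Correspondingly, the best constant in place of $1/9$ in \eqref{eq:main} lies between $1/9$ and $0.55$. We have also made no attempt to optimize $K$ in Theorem \ref{thm:dimension}; the gain over Theorem \ref{thm:talagrand} lies in the hypothesis. It would be interesting to extend both results to real-valued functions and to samples that are not identically distributed.

\end{document}
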